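# Design-consistent inference on the census model in longitudinal surveys with proportionally many covariates

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Separable Lipschitz functionals of a convex penalized census GEE are estimable when the dimension is proportional to the sample size.
- No superpopulation model or sparsity is assumed, and the design may be informative.
- False discoveries can be controlled for candidate models produced by any method.
- Convergence is necessarily slow, and conditions on pairwise inclusion probabilities do not suffice.

**Abstract.** Design-based analysis of a longitudinal survey aims at the fit that a census would give. When the number of covariates is proportional to the sample size, that fit cannot in general be recovered in Euclidean norm. We show that its linear contrasts, and all its other separable Lipschitz functionals, can still be estimated consistently, whatever the constant of proportionality. The finite population is arbitrary apart from a bounded Gram matrix and moment and curvature conditions. The loss is smooth and convex, and the penalty is convex and separable. The design has high entropy and inclusion probabilities bounded below, and may be informative. After an arbitrarily small fixed fraction of the sample is set aside, the false discovery proportion relative to the census model can be controlled over subexponentially many candidate models. A superpopulation version covers linear and logistic marginal models with sub-Gaussian covariates of unknown, well-conditioned distribution, also when the covariates outnumber the subjects. These are possibility results with very large constants, and we prove that no polynomial rate is attainable in the finite population problem.

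*Keywords:* Census parameter; False discovery proportion; Generalized estimating equations; Informative sampling; Penalty; Proportional asymptotics

## 1. Introduction

Longitudinal surveys record many variables on the same subjects over several waves, and a common aim is to learn which variables matter for an outcome. In the design-based approach the target is the result that the chosen analysis would give if the whole population were observed [2]. This target needs no correct model. For marginal models it is the root of a census generalized estimating equation (GEE), which is estimated by inserting the sampling weights [5].

Wang, Wang and Wang [24] added a penalty to this equation and studied design consistency and the oracle property for a fixed number of covariates. An extension to quadratic inference functions is given in [11]. The authors of [24] also report simulations with half as many covariates as subjects. They leave open how the weights and the working covariance should be chosen in order to select the best model.

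When the number of covariates $d$ is proportional to the sample size $n$, the argument behind design consistency breaks down. The weighted estimating function is still unbiased, but its error no longer vanishes in norm. Inversion and thresholding turn this error into bias, and the sample and the census may disagree about a positive fraction of the variables. Ordinary resampling is also unreliable in this regime [7]. The question is then whether a sample can say anything reliable about the model that the census would select.

Existing answers use special structure. The inversion bias of subsampled Gram matrices can be corrected when $n$ is at least of order $d\log d$ [19]. For linear regression with unknown covariance, the explained variance [15] and linear functionals [17] are estimable in the proportional regime. Empirical functionals of the coefficients are studied in [22] under a random covariance eigenbasis. The generalized linear results of [6,15] rest mainly on Gaussian covariates. Knockoffs control false discoveries in a Gaussian linear model with $n\ge d$ [1], or when the covariate distribution is known [4]. Data splitting requires symmetric null statistics [9]. None of these treats the penalized fit of an arbitrary finite population.

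In this paper we show that every separable Lipschitz functional of that fit can be estimated consistently. We assume a smooth convex loss, a convex penalty, boundedness and curvature conditions on the population, and a high-entropy design with inclusion probabilities bounded below. The ratio $d/n$ may be any constant. This gives control of false discoveries, and a rule for choosing among weights and working covariances when few census coefficients are close to zero. For sub-Gaussian superpopulations it also gives false discovery control for the true linear or logistic coefficients. We know of no earlier guarantee of that kind for $d>n$ with neither sparsity nor a known covariate distribution. The method is not a practical one, and we prove that slow convergence is intrinsic.

The proof follows a census algorithm one step at a time. Each step applies a nonlinear function to the expectation of an earlier estimator, which would be easy with many independent replications of the survey. We construct substitutes for any number of replications at only three times the sampling cost of one. They share a base sample and use signed combinations of small perturbations of it.

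Several ingredients are classical. Nonsmooth functionals are estimated through polynomials in [3], and Bernstein polynomials of independent bits appear in [14]. Extrapolation from a sample to a larger one goes back to the unseen species problem [13,20], and extrapolation in added noise to [8]. We combine the decomposition of [12] with a Chebyshev argument like that of [16]. The new point is a construction that can be iterated to any fixed depth using only Euclidean bounds.

Section 2 gives the setting and the theorems, Section 3 constructs the estimator, and Section 4 gives examples. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

### 2.1. General setting

The population is $U_N=\{1,\dots,N\}$, with $N$ known. The record of unit $i$ contains an $m\times d$ covariate matrix $X_i$ and responses $y_i\in\mathbb R^m$, where $m$ is fixed. A unit may be a subject, or a cluster with at most $m$ observations in all. Except in Theorem 3, the records are nonrandom.

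A sample $s\subset U_N$ is drawn from a design $\mathsf P$, which may depend on all the records. We write $\|\cdot\|$ for the Euclidean and operator norms.

### 2.2. Penalized census GEE

Let $\ell_i:\mathbb R^m\to[0,\infty)$ be a loss determined by the record of unit $i$, and let $p_1,\dots,p_d$ be known real-valued penalties. The census fit is a minimizer

$$
\beta_N\in\arg\min_{\beta}\Big\{\frac1N\sum_{i\in U_N}\ell_i(X_i\beta)+\sum_{j=1}^dp_j(\beta_j)\Big\}. \tag{1}
$$

Its stationarity condition is the penalized census GEE with scores $-\nabla\ell_i$. The *census model* is $S_N=\{j:\beta_{Nj}\ne0\}$.

Let $\mathcal L$ be the class of functionals

$$
F(\beta)=\sum_{j=1}^df_j(\beta_j),\qquad \sum_{j=1}^d\mathrm{Lip}(f_j)^2\le1, \tag{2}
$$

where Lip denotes the Lipschitz constant. Every member is 1-Lipschitz on $\mathbb R^d$. The class contains each contrast $u^{\mathrm T}\beta$ with $\|u\|\le1$, the norm $\|\beta\|_1/\sqrt d$, and each average $d^{-1}\sum_j\varphi(\sqrt d\,\beta_j)$ with $\varphi$ 1-Lipschitz. When $d$ is of order $n$, the last type describes the coefficients on the scale of their standard errors.

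### 2.3. Training sample and audit

An *audit with reserve $\delta$* is a randomized procedure applied to the sample. It returns a training sample $s'\subset s$, in which each sampled unit is retained independently with probability at least $1-\delta$. It also returns an estimate $\widehat F$ for every $F\in\mathcal L$.

The analyst may apply any methods to the records in $s'$ and then choose the functionals to be estimated. For example, the candidates may be the models selected by the method of [24] under many different weights, working covariances and tuning parameters.

### 2.4. Asymptotic results

Fix a constant $K>1$ and a positive function $\mu$ on $(0,\infty)$. We use the following conditions.

**(C1)** $d\le KN$ and $\|N^{-1}\sum_{i\in U_N}X_i^{\mathrm T}X_i\|\le K$.

**(C2)** Each $\ell_i$ is convex with a $K$-Lipschitz gradient, and each $p_j$ is convex. Moreover, $\|\beta_N\|\le K$ and $N^{-1}\sum_i\|\nabla\ell_i(X_i\beta_N)\|^4\le K$.

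**(C3)** At least one of the following holds:

- (a) each $p_j$ is $K^{-1}$-strongly convex;
- (b) each $\ell_i$ is $\mu(R)$-strongly convex on the ball of radius $R$, for every $R$, and $N^{-1}\sum_{i\notin J}X_i^{\mathrm T}X_i\succeq K^{-1}I$ whenever $|J|\le N/K$.

**(C4)** There are numbers $\pi_i\in[K^{-1},1]$, recorded for the sampled units, such that $D_N=\mathrm{KL}(\mathsf P\,\|\,\mathsf P_\pi)=o(N)$. Here $\mathsf P_\pi$ is Poisson sampling with probabilities $\pi_i$.

Condition (C3)(a) covers the elastic net. Condition (C3)(b) allows the lasso or no penalty, and asks that no small group of units determine a direction. It concerns the census only, so the sample may have far fewer observations than covariates. A positive lower bound on the inclusion probabilities is also assumed in [24]. The entropy requirement in (C4) is checked for standard designs in Section 4.2.

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$. There are constants $c,C>0$ and an audit with reserve $\delta$, depending only on $K,m,\mu,\varepsilon,\delta$, with the following property. Under (C1)–(C4), for every family $\mathcal F\subset\mathcal L$ of at most $e^{cN}$ functionals, chosen by any rule from the training sample,*

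$$
\mathrm{pr}\Big\{\max_{F\in\mathcal F}|\widehat F-F(\beta_N)|>\varepsilon\Big\}\le\frac{C(1+D_N)}{N}.
$$

The probability refers only to the design and to the randomization in the audit. Since the bound is uniform, letting $\varepsilon$ and $\delta$ decrease slowly enough gives a design-consistent procedure. In particular, the census coefficients are estimable in maximum norm. When $d$ is of order $N$, the empirical distribution of the $\sqrt d\,\beta_{Nj}$ is estimable in the weak topology.

We now turn to selection. For $\tau>0$ and $S\subset\{1,\dots,d\}$, put

$$
T(S)=\sum_{j\in S}\min\{\sqrt N|\beta_{Nj}|/\tau,\,1\},\qquad r_\tau=\#\{j:0<\sqrt N|\beta_{Nj}|<\tau\}.
$$

Thus $T(S)$ is a smoothed count of the true discoveries in $S$, and $r_\tau$ counts the census coefficients that are nonzero but very small.

**Theorem 2.** *Assume (C1)–(C4), and fix $\tau>0$ and $\varepsilon,\delta,q\in(0,1)$. There are constants $c,C>0$, depending only on $K,m,\mu,\varepsilon,\delta,\tau$, and an audit with reserve $\delta$ that yields estimates $\widehat T(S)$ as follows. Let $\mathcal S$ be any nonempty collection of at most $e^{cN}$ models obtained from the training sample. With probability at least $1-C(1+D_N)/N$, both statements below hold.*

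*(i) Let $\widehat S_q$ be a largest $S\in\mathcal S$ with $\widehat T(S)\ge(1-q)|S|+\varepsilon N$, or the empty set if there is none. Then*

$$
|\widehat S_q\setminus S_N|\le q|\widehat S_q|.
$$

*Moreover, $|\widehat S_q|\ge|S|$ for every $S\in\mathcal S$ with $|S\setminus S_N|\le q|S|-2\varepsilon N-r_\tau$.*

*(ii) If $\widehat S$ minimizes $|S|-2\widehat T(S)$ over $\mathcal S$, then*

$$
|\widehat S\,\triangle\,S_N|\le\min_{S\in\mathcal S}|S\,\triangle\,S_N|+4\varepsilon N+2r_\tau .
$$

The false discovery bound requires no lower bound on the nonzero coefficients. It is informative when the number of discoveries is of order $N$. Part (ii) addresses the questions left open in [24]. If $r_\tau/N$ is small, the sample identifies weights and a working covariance that reproduce the census model nearly as well as the best of the candidates.

The next result replaces the census fit by the superpopulation coefficient. The sampling fraction may now tend to zero.

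**Theorem 3.** *Let $(X_i,\ell_i,\pi_i)$, $i\in U_N$, be independent and identically distributed, and let $s$ be a Poisson sample with probabilities $\pi_i$, recorded for the sampled units. Suppose that $\pi_i\ge n/(KN)$ and $d\le Kn$ for a known integer $2\le n\le N$. Assume also that:*

- *every row $x^{\mathrm T}$ of $X_1$ satisfies $E\exp\{(u^{\mathrm T}x)^2/K\}\le2$ for all unit vectors $u$;*
- *$\ell_1\ge0$ is convex with a $K$-Lipschitz gradient, and $E\|\nabla\ell_1(0)\|^4\le K$;*
- *the risk $E\{\ell_1(X_1\beta)-\ell_1(0)\}$ is $K^{-1}$-strongly convex on $\{\|\beta\|\le K\}$ and has a global minimizer $\beta_0$ in that ball.*

*Then the conclusions of Theorems 1 and 2 hold with $(\beta_0,n)$ in place of $(\beta_N,N)$, and with failure probability at most $C\log n/n$.*

The last result shows what cannot be improved.

**Theorem 4.** *There are absolute constants $c_0,C_0,K>0$ with the following property. Let $k$ be the square of a positive even integer, let $N\ge C_0k^3$, and put $d=\lfloor N/k\rfloor$. Divide the first $dk$ units into blocks of size $k$. Suppose that the design does not depend on the records, and that it samples some complete block with probability at most $1/4$. Then, for every estimator $\widehat F$, there is a population satisfying (C1)–(C3), with $m=1$, squared loss and an elastic net penalty, for which*

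$$
\mathrm{pr}\Big\{\big|\widehat F-\|\beta_N\|_1/\sqrt d\,\big|\ge c_0k^{-3/2}\Big\}\ge\frac14 .
$$

## 3. Implementation

### 3.1. The census algorithm

Put $b=\sqrt N\beta$ and $A_i=X_i/\sqrt N$. Let $A$ be the matrix obtained by stacking the $A_i$, so that $\|A\|^2\le K$. Consider the recursion

$$
b^0=0,\qquad b^{t+1}=\eta\{b^t+A^{\mathrm T}\psi(Ab^t)\}. \tag{3}
$$

Here $\eta$ acts on coordinate $j$ through a known function $\eta_j$. The map $\psi$ acts on block $i$ through a function $\psi_i:\mathbb R^m\to\mathbb R^m$ determined by the record of unit $i$.

**Proposition 1.** *Assume (C1) and (C4). Suppose that all $\eta_j$ and $\psi_i$ are $K$-Lipschitz and that $\|\psi_i(u)\|\le K$ for all $u$. For each fixed $t$, the conclusion of Theorem 1 holds with $b^t/\sqrt N$ in place of $\beta_N$, and with constants depending on $K,m,t,\varepsilon,\delta$.*

Lemma A.5 shows that $\beta_N$ is close to such an iterate. The proposition itself needs neither convexity nor an objective function. For a fixed number of iterations, it therefore covers SCAD thresholding and any GEE whose scores are bounded and Lipschitz.

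### 3.2. Virtual replications

Give the units independent and identically distributed *seeds* $\xi_1,\dots,\xi_N$ from a finite set. Some seed values are declared *active*. A vector-valued function $Z(\xi)$ is *$L$-regular* if

$$
\|Z(\xi)-Z(\xi')\|^2\le L^2\,\#\{i:\xi_i\ne\xi_i'\}\qquad\text{for all }\xi,\xi'. \tag{4}
$$

It is a *probe of cost $\alpha$* if a seed is active with probability at most $\alpha$, and $Z(\xi)$ can be computed from the seeds and records of the active units alone.

Suppose that $Z$ has blocks $Z_j\in\mathbb R^m$ and that $h_j:\mathbb R^m\to\mathbb R^m$ are 1-Lipschitz. The following *nonlinear step* estimates $h_j(EZ_j)$. It has parameters $B>0$ and an integer $M\ge2$. For scalar blocks, read $m=1$.

*Step 1: centering.* Draw independent seed vectors $\xi^0$ and $\xi$. Define

$$
g_j(\cdot)=[Z_j(\cdot)-Z_j(\xi^0)]_B,
$$

where $[\cdot]_B$ clips each coordinate to $[-B,B]$.

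*Step 2: replication.* For $l=1,\dots,M$, independently draw a further seed vector $\xi^{(l)}$ and uniform variables $U_{1l},\dots,U_{Nl}$. Let $\xi^{l,\rho}$ have coordinate $\xi_i$ if $U_{il}\le\rho$, and coordinate $\xi_i^{(l)}$ otherwise. Put

$$
\widehat u_{jl}=\sum_ac_{la}\,g_j(\xi^{l,\rho_{la}}). \tag{5}
$$

The nodes $\rho_{la}\in[1-1/M,1]$ and the coefficients $c_{la}$ come from Lemma A.3. They are chosen successively in $l$, with accuracy

$$
\varepsilon_l=M^{-3/2}(C_1\cdots C_{l-1})^{-1},\qquad C_l=\sum_a|c_{la}|\ge1. \tag{6}
$$

*Step 3: combination.* Let $V=\{\pm mBe_k:1\le k\le m\}$, where the $e_k$ are the standard basis vectors. For $v=\pm mBe_k$, define $\lambda_v(u)=(1\pm u_k/B)/(2m)$. Set

$$
P_j(z;u_1,\dots,u_M)=\sum_{v_1,\dots,v_M\in V}h_j\Big(z+\frac1M\sum_lv_l\Big)\prod_{l=1}^M\lambda_{v_l}(u_l). \tag{7}
$$

The output is $Y_j=P_j\{Z_j(\xi^0);\widehat u_{j1},\dots,\widehat u_{jM}\}$.

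The new seed of unit $i$ collects all its components above. Only the position of $U_{il}$ among the nodes matters, so the seed set is again finite. Declare the new seed active if $\xi_i^0$ or $\xi_i$ is active, or if $\xi_i^{(l)}$ is active and $U_{il}>1-1/M$ for some $l$. This has probability at most

$$
\alpha+\alpha+M(\alpha/M)=3\alpha, \tag{8}
$$

*however large $M$ is*. Splitting the sample into $M$ independent parts would not achieve this. Each part would be noisier, which would call for a larger $M$, and so on.

### 3.3. Drawing the seeds from the survey

Suppose that a seed is active with probability exactly $\alpha\le\delta/K$. Independently of the seeds, let the $I_i'$ be independent Bernoulli variables with means $(\pi_i-\alpha)/(1-\alpha)$. Put $I_i=1$ if $I_i'=1$ or $\xi_i$ is active, and $I_i=0$ otherwise. Then $(I_i)$ has law $\mathsf P_\pi$.

The audit reverses this construction. For each sampled unit it draws $(I_i',\xi_i)$ from its conditional law given $I_i=1$, which depends only on $\pi_i$. The training sample is $s'=\{i:I_i'=1\}$. A sampled unit is retained with probability at least $1-\alpha/\pi_i\ge1-\delta$.

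Unsampled units are inactive, so their seeds and records are never needed. Under $\mathsf P_\pi$, the seeds have their intended law and are independent of $s'$.

## 4. Examples

### 4.1. Example 1: marginal models

For the identity link, take $\ell_i(u)=(y_i-u)^{\mathrm T}G_i^{-1}(y_i-u)/2$. The working covariance $G_i$ is given and has eigenvalues in $[K^{-1},K]$. The moment condition in (C2) then concerns the census residuals.

For binary responses under working independence, take the sum of the logistic losses over the waves. Its gradient is bounded, so the moment condition is automatic. Both losses have the local strong convexity required in (C3)(b).

In Theorem 3, both risks are strongly convex on bounded sets if $EX_1^{\mathrm T}X_1\succeq K^{-1}I$. For the logistic loss, restrict the expected Hessian to rows with $|x^{\mathrm T}\beta|\le R$ and use the sub-Gaussian bound on the remainder. If $E(y_1\mid X_1)$ follows the marginal model, then $\beta_0$ is its true coefficient.

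### 4.2. Example 2: sampling designs

Poisson sampling has $D_N=0$, however its probabilities depend on the responses.

A sum of independent Bernoulli variables with an integer mean has a mode at that mean [10]. Rejective sampling conditions $\mathsf P_\pi$ on such an event, and so $D_N\le\log(N+1)$.

Stratified simple random sampling with $h$ strata similarly has $D_N\le h\log(1+N/h)$. This is $o(N)$ when $h=o(N)$.

Sampford's design [21], used in [24], reweights rejective sampling by the factor $\sum_{i\in s}(1-\pi_i)$. If $\pi_i\le1-K^{-1}$, it has $D_N\le\log(N+1)+\log K$.

All these designs satisfy (C4) when the $\pi_i$ are bounded below.

### 4.3. Example 3: limits of estimation

Under Bernoulli sampling with fraction $f$, some complete block is sampled with probability at most $Nf^k$. For fixed $f<1$, Theorem 4 with $k$ of order $\log N$ shows that the error cannot be of smaller order than $(\log N)^{-3/2}$. If $f\le N^{-a}$ for some $a>0$, a fixed $k$ suffices and uniform consistency is impossible.

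Now take $k=4$, with $N$ divisible by 4. Independently in each block, sample a uniformly random subset of odd size. Every inclusion probability is $1/2$ and every joint inclusion probability is $1/4$, so the pairwise conditions of [24] hold. No complete block is ever sampled, so uniform consistency is again impossible. A restriction beyond second-order inclusion probabilities is therefore necessary.

Finally, use the populations of Section A.5 with $k=4$ and independent random signs as responses. Under Bernoulli sampling with fixed $f<1$, a positive fraction of the blocks is entirely unobserved. Their coefficients cannot be predicted, so no estimator of $\beta_N$ is uniformly consistent in Euclidean norm.

## 5. Discussion

We have shown that, under (C1)–(C4), a survey determines the separable Lipschitz features of the penalized census fit, even when it cannot determine the fit itself. It can consequently certify the false discovery proportion of large candidate models without a superpopulation model.

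The results concern what is possible. For fixed accuracy, the number of passes over the sample does not depend on $N$ or $d$. However, each iteration of (3) enlarges the constants by further exponentials, and the estimator should not be used at realistic sample sizes. We do not determine the optimal rate, and the gap between our construction and Theorem 4 is large.

For nonconvex penalties, and for estimating equations without a convex objective, we treat only a fixed number of iterations. Usable versions for more restricted populations, and the minimax rate in the general case, remain open.

## Appendix

### A.1. Technical details

Constants may change from line to line. "Large $N$" means larger than a bound depending only on the stated constants. Smaller $N$ are covered in the theorems by increasing $C$.

**Lemma A.1.** *There are absolute constants $c,C>0$ such that every real $L$-regular function $f$ satisfies*

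$$
\mathrm{pr}(|f-Ef|>uL\sqrt N)\le Ce^{-cu^4N},\qquad u>0.
$$

**Proof.** Let $f_0$ be a median of $f$, and let $h$ be the Hamming distance to $\{f\le f_0\}$. The bounded differences inequality [18] gives $\mathrm{pr}\{\pm(h-Eh)\ge t\}\le e^{-2t^2/N}$. Since $h=0$ with probability at least $1/2$, it follows that $Eh\le\sqrt N$.

By (4), $f\le f_0+L\sqrt h$. Applying the same argument to $-f$ proves the assertion with $f_0$ in place of $Ef$. Integrating that bound gives $|Ef-f_0|\le CLN^{1/4}$, which is absorbed by changing the constants. ∎

**Lemma A.2.** *Let $Z$ be $L$-regular with at most $K'N$ scalar coordinates, and let $W$ be the difference of two independent copies of $Z$. For each $\varepsilon>0$ there is $B=B(\varepsilon,L,K')$ such that $E\|W-[W]_B\|^2\le\varepsilon^2N$ for large $N$.*

**Proof.** By (4), $\|W\|^2\le L^2N$. Hence at most $\gamma N$ coordinates exceed $B$ in absolute value, where $\gamma=L^2/B^2$. Therefore

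$$
\|W-[W]_B\|\le\max_{|J|\le\gamma N}\|W_J\|\le2\max_{v\in\mathcal N}|v^{\mathrm T}W|.
$$

Here $\mathcal N$ is a union of $1/2$-nets of the unit spheres supported on such sets $J$. For small $\gamma$ it can be chosen with $|\mathcal N|\le(5eK'/\gamma)^{\gamma N}$.

Each $v^{\mathrm T}Z$ is $L$-regular. Lemma A.1 gives

$$
\mathrm{pr}(|v^{\mathrm T}W|>\varepsilon\sqrt N/4)\le Ce^{-c(\varepsilon/L)^4N}.
$$

Choose $B$ so large that the union bound over $\mathcal N$ is still exponentially small. The expectation is then at most $\varepsilon^2N/4+CL^2Ne^{-c'N}$. ∎

Let $T_\rho$ be the conditional expectation operator that keeps each seed with probability $\rho$ and otherwise redraws it, independently over the units.

**Lemma A.3.** *For $\theta\in(0,1)$ and $\varepsilon>0$ there are finitely many $\rho_a\in[1-\theta,1]$ and real $c_a$, with $\sum_ac_a=1$, such that $R=\sum_ac_aT_{\rho_a}$ satisfies*

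$$
E(Rg-Eg)^2\le\varepsilon^2\,\mathrm{Var}(g)
$$

*for every real function $g$ of the seeds. The nodes and coefficients depend only on $\theta$ and $\varepsilon$.*

**Proof.** Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r\ge1/(2\theta\varepsilon)$. Define

$$
Q(x)=\sum_{a=0}^rc_ax^a=\frac{\mathcal T_r(2e^{\theta/r}x-1)}{\mathcal T_r(2e^{\theta/r}-1)},\qquad\rho_a=e^{-\theta a/r}.
$$

Then $Q(1)=1$. Since $\mathcal T_r(1+y)\ge1+r^2y$ for $y\ge0$, the denominator is at least $1+2\theta r$. Thus $|Q|\le\varepsilon$ on $[0,e^{-\theta/r}]$.

Write $g=Eg+\sum_{k\ge1}g_k$ for the orthogonal Hoeffding decomposition [12]. Here $g_k$ is a sum of functions of $k$ seeds, each with mean zero in each of its arguments. Such a term survives under $T_\rho$ only when all $k$ seeds are kept, so $T_\rho g_k=\rho^kg_k$. Hence $Rg_k=Q(e^{-\theta k/r})g_k$, and orthogonality completes the proof. ∎

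**Lemma A.4.** *Let $Z$ be $L$-regular with at most $KN$ blocks, and let $\varepsilon>0$. There are $B,M,L'$, depending only on $\varepsilon,L,K,m$, such that for large $N$ and all 1-Lipschitz maps $h_j$, the output $Y$ of the nonlinear step is $L'$-regular and satisfies*

$$
\sum_j\|EY_j-h_j(EZ_j)\|^2\le\varepsilon^2N,\qquad\|Y_j-h_j\{Z_j(\xi^0)\}\|\le L'.
$$

**Proof.** For every $u$ we have $\sum_v\lambda_v(u)=1$ and $\sum_v\lambda_v(u)v=u$. If $u\in[-B,B]^m$, the $\lambda_v(u)$ are probabilities. In that case (7), with all $u_l=u$, is the expectation of $h_j(z+\bar v)$, where $\bar v$ is the average of $M$ independent vectors of mean $u$ and norm $mB$. Consequently

$$
\|P_j(z;u,\dots,u)-h_j(z+u)\|\le mB/\sqrt M. \tag{A.1}
$$

For general $u$, put $\Lambda(u)=\max(1,\|u\|_\infty/B)$. Then

$$
\sum_v|\lambda_v(u)|\le\Lambda(u),\qquad\sum_v|\lambda_v(u)-\lambda_v(u')|=\frac{\|u-u'\|_1}{mB}.
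$$

Subtract $h_j(z)$ from each value of $h_j$ in (7). The differences have norm at most $mB$, which gives

$$
\|P_j(z;u_1,\dots,u_M)-h_j(z)\|\le mB\prod_k\Lambda(u_k), \tag{A.2}
$$

$$
\|P_j(z;\dots,u_l,\dots)-P_j(z;\dots,u_l',\dots)\|\le\|u_l-u_l'\|_1\prod_{k\ne l}\Lambda(u_k). \tag{A.3}
$$

Also, $P_j$ is Lipschitz in $z$ with constant $\prod_k\Lambda(u_k)$.

Since $\Lambda(\widehat u_{jl})\le C_l$, inequality (A.2) gives the second bound of the lemma. The Lipschitz bounds show that $Y_j$ is a Lipschitz function of the finitely many blocks $Z_j(\xi^0)$ and $Z_j(\xi^{l,\rho_{la}})$. Its Lipschitz constant does not depend on $j$, $h_j$ or $N$. Changing the new seeds of $k$ units changes at most $k$ coordinates of each of these seed vectors. Summing squares over $j$ and using (4) proves regularity.

It remains to bound the bias. Fix $\xi^0$, put $\bar g_j=E\{g_j(\xi)\mid\xi^0\}$, and let $R_l=\sum_ac_{la}T_{\rho_{la}}$. Given $(\xi^0,\xi)$, the vectors $\widehat u_{j1},\dots,\widehat u_{jM}$ are independent with means $R_lg_j(\xi)$. As $P_j$ is affine in each $u_l$,

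$$
E(Y_j\mid\xi^0,\xi)=P_j\{Z_j(\xi^0);R_1g_j(\xi),\dots,R_Mg_j(\xi)\}.
$$

Replace these $M$ arguments by $\bar g_j$ one at a time, starting with the last. We have $\Lambda(\bar g_j)=1$ and $\Lambda(R_kg_j)\le C_k$. Lemma A.3, applied to each coordinate, gives

$$
E(\|R_lg_j-\bar g_j\|_1\mid\xi^0)\le mB\varepsilon_l.
$$

By (A.3) and (6), the total expected change is at most

$$
mB\sum_{l=1}^M\varepsilon_lC_1\cdots C_{l-1}=mB/\sqrt M.
$$

Together with (A.1), this yields

$$
\|E(Y_j\mid\xi^0)-h_j\{Z_j(\xi^0)+\bar g_j\}\|\le2mB/\sqrt M.
$$

With $W=Z(\xi)-Z(\xi^0)$, we also have $EZ_j-Z_j(\xi^0)-\bar g_j=E(W_j-[W_j]_B\mid\xi^0)$. Jensen's inequality now gives

$$
\Big\{\sum_j\|EY_j-h_j(EZ_j)\|^2\Big\}^{1/2}\le2mB\sqrt{KN/M}+\big(E\|W-[W]_B\|^2\big)^{1/2}.
$$

First choose $B$ by Lemma A.2, and then choose $M$. ∎

By rescaling the $h_j$, Lemma A.4 applies to $K$-Lipschitz maps as well.

For $H>0$, define the truncated loss

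$$
\ell_i^H(u)=\inf_v\{\ell_i(v)+H\|u-v\|\}.
$$

It is nonnegative and convex. Its convex conjugate is that of $\ell_i$ restricted to the ball of radius $H$, and so remains $K^{-1}$-strongly convex. Thus $\nabla\ell_i^H$ is $K$-Lipschitz, has norm at most $H$, and equals $\nabla\ell_i$ wherever $\|\nabla\ell_i\|\le H$. In particular,

$$
\|\nabla\ell_i^H(u)-\nabla\ell_i(u)\|\le2\|\nabla\ell_i(u)\|^2/H. \tag{A.4}
$$

**Lemma A.5.** *Assume (C1)–(C3), and let $\varepsilon>0$. There are $K'$ and $t$, depending only on $K,\mu,\varepsilon$, and a recursion (3) whose maps meet the requirements of Proposition 1 with constant $K'$, such that $\|b^t/\sqrt N-\beta_N\|\le\varepsilon$.*

**Proof.** Put $b_N=\sqrt N\beta_N$ and $\widetilde p_j(x)=Np_j(x/\sqrt N)$. For $\nu>0$ and $H\ge1/\nu$, let $b'$ minimize

$$
\sum_i\ell_i^H(A_ib)+\sum_j\widetilde p_j(b_j)+\nu\|b\|^2/2.
$$

Write $\Delta=b'-b_N$ and

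$$
\Gamma=\sum_i\{\nabla\ell_i^H(A_ib')-\nabla\ell_i^H(A_ib_N)\}^{\mathrm T}A_i\Delta.
$$

Every term of $\Gamma$ is nonnegative. Let $\sigma=K^{-1}$ in case (C3)(a), and $\sigma=0$ otherwise. Subtract the optimality conditions for $b'$ and $b_N$, and take the inner product with $\Delta$. Convexity of the penalty, (A.4) and (C2) give

$$
\Gamma+(\nu+\sigma)\|\Delta\|^2\le(2K/H+\nu K)\sqrt N\|\Delta\|\le3K\nu\sqrt N\|\Delta\|.
$$

Hence $\|\Delta\|\le3K\sqrt N$ and

$$
\Gamma+\sigma\|\Delta\|^2\le9K^2\nu N. \tag{A.5}
$$

In case (a), this makes $\|\Delta\|\le\varepsilon\sqrt N/2$ for small $\nu$.

In case (b), let $J$ contain the units for which one of $\|A_ib_N\|$, $\|A_ib'\|$ and $\|\nabla\ell_i(A_ib_N)\|$ exceeds $R$. By Markov's inequality, $|J|\le N/K$ for a suitable $R=R(K)$. Take $H\ge(2K+1)R$ as well. For $i\notin J$, neither gradient in $\Gamma$ is then truncated, so

$$
\Gamma\ge\mu(R)\sum_{i\notin J}\|A_i\Delta\|^2\ge\mu(R)\|\Delta\|^2/K.
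$$

The same conclusion now follows from (A.5).

Finally, take $\psi_i=-K^{-2}\nabla\ell_i^H$, and let $\eta_j$ be the proximal map of $K^{-2}\{\widetilde p_j(x)+\nu x^2/2\}$. The gradient step in (3) is nonexpansive, because the total loss is convex with a $K^2$-Lipschitz gradient. The proximal step contracts by the factor $(1+\nu/K^2)^{-1}$. The fixed point is $b'$, and therefore

$$
\|b^t-b'\|\le4K\sqrt N(1+\nu/K^2)^{-t}.
$$

Choose $t$ large. ∎

### A.2. Proofs of Proposition 1 and Theorem 1

We first prove the following claim by induction on $t$.

*For all $\alpha,\varepsilon\in(0,1)$ and large $N$, there is an $L$-regular probe $Z$ of cost $\alpha$ with $\|EZ-b^t\|\le\varepsilon\sqrt N$. The seed law and $L$ depend only on $K,m,t,\alpha,\varepsilon$.*

For $t=0$, take $Z=0$. Suppose that the claim holds for $t$. Put $\alpha'=\alpha/12$, and take a regular probe $Z$ for $b^t$ with cost $\alpha'$ and accuracy $\varepsilon'$.

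Apply Lemma A.4 to $AZ$ and the maps $\psi_i$, with accuracy $\varepsilon'$. The output $Y$ is regular. Its blocks are uniformly bounded, because the $\psi_i$ are bounded. By (8), its seeds are active with probability at most $3\alpha'$. Block $Y_i$ can be computed from the active units together with the record of unit $i$.

Add to the seed of each unit an independent Bernoulli variable $\omega_i$ with mean $\alpha'$, and declare the unit active also when $\omega_i=1$. Define

$$
G=Z(\xi^0)+\frac1{\alpha'}\sum_i\omega_iA_i^{\mathrm T}Y_i.
$$

This is a probe of cost $4\alpha'$, and $EG=EZ+A^{\mathrm T}EY$.

The probe $G$ is also regular. Indeed, changing $k$ seeds changes the vector $(\omega_iY_i)_i$ by at most a constant times $\sqrt k$, since $Y$ is regular and has bounded blocks. Multiplication by $A^{\mathrm T}$ preserves this property.

Apply Lemma A.4 once more, to $G$ and the maps $\eta_j$, with accuracy $\varepsilon'$. The result is a regular probe $Z'$ of cost $12\alpha'=\alpha$. The Lipschitz bounds give

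$$
\|EZ'-b^{t+1}\|\le\{1+K(1+K^{1/2}+K^2)\}\,\varepsilon'\sqrt N.
$$

The factor in braces does not depend on any regularity constant. We may therefore choose $\varepsilon'$ at the outset so that the claim holds for $t+1$.

Now take a probe $Z$ for $b^t$ with cost $\delta/(3K)$ and accuracy $\varepsilon/4$. For $F$ as in (2), put $a_j=\mathrm{Lip}(f_j)$. Terms with $a_j=0$ are known constants and can be ignored. The functions

$$
h_j(x)=\sqrt N\,a_j^{-1}f_j(x/\sqrt N)
$$

are 1-Lipschitz. Apply Lemma A.4 to $Z$ and these functions with accuracy $\varepsilon/4$, and set

$$
\widehat F=N^{-1/2}\sum_ja_jY_j.
$$

The cost is at most $\delta/K$, and the same seeds serve for every $F$.

Since $\sum_ja_j^2\le1$, we have $|E\widehat F-F(b^t/\sqrt N)|\le\varepsilon/2$. For the same reason, $\sqrt N\widehat F$ is regular with a constant that does not depend on $F$. Lemma A.1 gives, for some $c>0$,

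$$
\mathrm{pr}\{|\widehat F-F(b^t/\sqrt N)|>\varepsilon\}\le Ce^{-2cN}.
$$

Draw the seeds as in Section 3.3. Under $\mathsf P_\pi$ they are independent of the training sample. Conditioning on that sample and taking a union bound shows that the failure event $\mathcal E$ has probability at most $Ce^{-cN}$.

The audit applies the same randomization to the sample under $\mathsf P$ as under $\mathsf P_\pi$. Data processing for relative entropy, applied to the indicator of $\mathcal E$, therefore gives

$$
\mathrm{pr}_{\mathsf P}(\mathcal E)\,\log\frac1{\mathrm{pr}_{\mathsf P_\pi}(\mathcal E)}\le D_N+\log2.
$$

This proves Proposition 1. Theorem 1 follows by applying the proposition and Lemma A.5, each with accuracy $\varepsilon/2$, because every $F\in\mathcal L$ is 1-Lipschitz. ∎

### A.3. Proof of Theorem 2

Regard $T(S)/N$ as a function of $\beta_N$. It is separable, and the sum of its squared coordinate Lipschitz constants is at most $K/\tau^2$. After rescaling, Theorem 1 gives estimates with $|\widehat T(S)-T(S)|\le\varepsilon N$ for all $S\in\mathcal S$, with the stated probability. Also,

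$$
|S\cap S_N|-r_\tau\le T(S)\le|S\cap S_N|. \tag{A.6}
$$

A model that passes the test in (i) has $T(S)\ge(1-q)|S|$. By (A.6), its false discovery proportion is at most $q$. Conversely, if $|S\setminus S_N|\le q|S|-2\varepsilon N-r_\tau$, then $T(S)\ge(1-q)|S|+2\varepsilon N$, so $S$ passes the test.

For (ii), we have for every $S\in\mathcal S$

$$
\begin{aligned}
|\widehat S|-2|\widehat S\cap S_N|&\le|\widehat S|-2\widehat T(\widehat S)+2\varepsilon N\\
&\le|S|-2\widehat T(S)+2\varepsilon N\\
&\le|S|-2|S\cap S_N|+4\varepsilon N+2r_\tau.
\end{aligned}
$$

Adding $|S_N|$ to both sides completes the proof. ∎

### A.4. Proof of Theorem 3

Put $\pi_0=\delta n/(KN)$, and mark each sampled unit with probability $\pi_0/\pi_i\le\delta$. The unmarked sampled units form the training sample.

Each population unit is marked with probability $\pi_0$, independently of its record. Given the set of marks, the marked records are therefore independent draws from the superpopulation, and they are independent of the training sample. With probability at least $1-e^{-cn}$, there are at least $n_0=\lfloor\delta n/(2K)\rfloor$ of them. Keep $n_0$.

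For the analysis only, adjoin further independent records to obtain $N^*=\kappa n$ in all, where the integer $\kappa$ is chosen below. Put them in random order. The $n_0$ observed records are then a simple random sample from this population. Let $\beta^*$ be its census fit for the losses $\ell_i^H$ and the penalty $\nu\|\beta\|^2/2$. We show that $\beta^*$ is close to $\beta_0$.

Let $\beta_\nu$ minimize the untruncated risk plus $\nu\|\beta\|^2/2$. Then $\|\beta_\nu\|\le\|\beta_0\|\le K$, and strong convexity gives $\|\beta_\nu-\beta_0\|\le K^2\nu$.

Put $V_i=X_i^{\mathrm T}\nabla\ell_i^H(X_i\beta_\nu)$. The assumptions imply that $E\|\nabla\ell_1(X_1\beta_\nu)\|^4\le C$. By (A.4), the Cauchy–Schwarz inequality and the optimality of $\beta_\nu$,

$$
\|EV_1+\nu\beta_\nu\|\le C/H.
$$

The vectors $V_i$ are sub-Gaussian with constant $CH$. The standard net bounds for sub-Gaussian means and Gram matrices [23, Chapter 4] show that, with probability at least $1-Ce^{-n}$,

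$$
\Big\|\frac1{N^*}\sum_iV_i-EV_1\Big\|\le CH\sqrt{\frac{d+n}{N^*}},\qquad\Big\|\frac1{N^*}\sum_iX_i^{\mathrm T}X_i\Big\|\le C.
$$

These constants depend only on $K$ and $m$. On this event, $\nu$-strong convexity of the census objective gives

$$
\|\beta^*-\beta_0\|\le K^2\nu+\frac C\nu\Big(\frac1H+\frac H{\sqrt\kappa}\Big).
$$

Choose $\nu$, then $H$, and then $\kappa$, so that the right side is at most $\varepsilon/2$.

On the same event, the enlarged population satisfies (C1)–(C3)(a) with a constant that does not depend on $n$. Its sampling fraction is bounded below, and $D_{N^*}\le\log(N^*+1)$.

Condition on this population and on the training sample, and apply Theorem 1 with accuracy $\varepsilon/2$. Since every $F$ is 1-Lipschitz, this proves the counterpart of Theorem 1 with failure probability $C\log n/n$. The argument of Section A.3 then gives the counterpart of Theorem 2. ∎

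### A.5. Proof of Theorem 4

For a unit in block $j$, take $X_i=\sqrt{N/k}\,e_j^{\mathrm T}$ and $y_i\in\{-1,1\}$. Give any remaining units zero covariates and responses. Use

$$
\ell_i(u)=(y_i-u)^2/2,\qquad p_j(x)=|x|/\sqrt N+x^2/2.
$$

The census Gram matrix is the identity. Let $W_j$ be the sum of the responses in block $j$, and put $g(w)=(|w|-\sqrt k)_+$. Then

$$
\beta_{Nj}=\frac{\mathrm{sgn}(W_j)\,g(W_j)}{2\sqrt{Nk}},\qquad F:=\frac{\|\beta_N\|_1}{\sqrt d}=\frac1{2\sqrt{Nkd}}\sum_jg(W_j).
$$

We have $\|\beta_N\|\le1/2$, and every residual is at most $3/2$ in absolute value. Thus (C1)–(C3) hold with an absolute constant.

Consider two priors under which the blocks are independent. Under the first, the responses in a block are uniform subject to having product $1$. Under the second, they are uniform subject to having product $-1$.

Any proper subset of a block is uniform under both priors. The two laws of the observed data are therefore within total variation distance $1/4$.

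The two means of $g(W_j)$ differ by $2\theta_k$, where

$$
\theta_k=2^{-k}\sum_{a=0}^k(-1)^a\binom ka g(k-2a).
$$

The central second difference of $a\mapsto g(k-2a)$ equals $2$ at $a=(k\pm\sqrt k)/2$ and vanishes elsewhere. These two integers have the same parity. Summing by parts twice and using Stirling's formula gives

$$
|\theta_k|=2^{2-k}\binom{k-2}{(k+\sqrt k)/2-1}\ge ck^{-1/2}.
$$

The prior means of $F$ are thus separated by

$$
\Delta=|\theta_k|\sqrt{d/(Nk)}\ge ck^{-3/2}.
$$

Under either prior $EW_j^2=k$, so $\mathrm{Var}(F)\le1/(4N)$. If $C_0$ is large enough, Chebyshev's inequality shows that $F$ is within $\Delta/4$ of its mean with probability at least $7/8$.

Suppose that an estimator had error less than $\Delta/4$ with probability greater than $3/4$ for every such population. Comparing it with the midpoint of the two means would give a test whose error probabilities sum to less than $3/4$. This contradicts the total variation bound. ∎
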